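# Uncapacitated Euclidean Hub Location: A Finite Classification of the Facets of Each Order and Their Exact Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the strengthened set packing polytope introduced by Marín for uncapacitated multiple allocation hub location under the triangle inequality. The *order* of an inequality is the largest number of its variables that can simultaneously equal one. Marín listed the facets of order one, which are the clique facets. Here the classification is extended to every fixed order $s$, with no assumption on the coefficients. The facets of order at most $s$ are exactly the members of finitely many families of a common explicit form. The list of families is independent of the instance and is computable from $s$, although it is not written out.

For fixed $s$, these facets can be separated exactly in polynomial time. Explicit facets of each order between two and the number of points are given. Finally, for $n$ points and $q$ hubs, a linear program of size $(nq)^{O(s)}$ implies all valid inequalities of order at most $s$. For large fixed $s$, this exponent is optimal in the worst case up to a constant factor.

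**Key words:** Extended formulations, Facets, Hub location, Separation, Set packing.

## 0. Introduction

In a hub network, the traffic between pairs of points passes through intermediate facilities, which must be opened at a cost. The uncapacitated multiple allocation problem asks for the cheapest choice of facilities and routes when each origin–destination pair may be routed separately.

The four-index formulations of this problem go back to Campbell (1994). Hamacher et al. (2004) lifted facets of the facility location polytope to hub location, and Marín et al. (2006) obtained tight formulations from cliques of an intersection graph. For interhub costs satisfying the triangle inequality, Marín (2005) added constraints that force the routes from each origin, and to each destination, to form a tree. The central polyhedral result of that paper (Section 4, Theorems 2–6) is a list of all clique facets of the resulting polytope $P^{nq}$. More recently, Landete and Peiró (2024) found further clique inequalities for four-index models and separated them heuristically. Fernández and Zerega (2025) attained the bound of Hamacher et al. with one- and two-index variables. No classification of the facets of $P^{nq}$ beyond cliques appears to be known.

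A clique inequality is one in which at most one variable can equal one. In this paper, "one" is replaced by an arbitrary number $s$, called the order. Theorem 1 shows that, for each $s$, finitely many families give exactly the facets of order at most $s$, for all $n$ and $q$ at once. This covers every facet with integer coefficients and right-hand side at most $s$, and hence every sequential lifting of an odd hole of length at most $2s+1$. The coefficients of these facets turn out to be bounded in terms of $s$ alone, and for fixed $s$ a most violated one can be found in polynomial time.

Both consequences depend on the structure of the hub location graph. In general graphs, clique separation is NP-hard (Grötschel et al., 1988), and facets of order three can have arbitrarily many different coefficients (Pêcher and Wagler, 2010). The semidefinite relaxations of Lovász and Schrijver (1991) imply the inequalities of bounded order in any graph, but they do not identify the facets. Results of a similar kind for other parameters are the finite basis theorem of Lipták and Lovász (2001) for facets of fixed defect, and the relaxations of Bienstock and Zuckerberg (2004) for covering inequalities of bounded pitch. The main outside tool used here is the sunflower lemma of Erdős and Rado (1960).

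Section 1 recalls the model, and Section 2 develops notation for its intersection graph. The classification is stated and proved in Section 3. Section 4 gives explicit facets of higher order. Separation and the size of relaxations are treated in Section 5, which is followed by some conclusions.

## 1. Details of the Model

Let $N$ be a set of $n$ points and $M$ a set of $q$ potential hubs, with $n,q\geqslant3$. The two sets are treated as disjoint sets of labels. Opening a hub has a fixed cost. The demand from $i\in N$ to $j\in N$ follows a route $i\to k\to m\to j$ through open hubs, possibly with $k=m$. Its unit cost is the sum of the costs of the three legs, and the interhub costs satisfy the triangle inequality.

The binary variable $x_{ijkm}$ selects this route, whose *first hub* is $k$ and whose *second hub* is $m$. The binary variable $y'_a$ equals one when hub $a$ is closed. The formulation of Marín (2005) maximizes a linear function subject to

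$$\sum_{k,m}x_{ijkm}\leqslant1\qquad\text{for all } i,j, \tag{1}$$

$$x_{ijkm}+y'_a\leqslant1\qquad\text{if }a\in\{k,m\}, \tag{2}$$

$$x_{ijkm}+x_{ij'k'm'}\leqslant1\qquad\text{if }k\neq k'\text{ and }\{k,m\}\cap\{k',m'\}\neq\emptyset, \tag{3}$$

$$x_{ijkm}+x_{i'jk'm'}\leqslant1\qquad\text{if }m\neq m'\text{ and }\{k,m\}\cap\{k',m'\}\neq\emptyset. \tag{4}$$

Constraints (3) merge (13) and (17) of that paper. They say that two routes with a common origin and a common hub have the same first hub. Constraints (4) merge (14) and (18) in the same way. The convex hull of the binary solutions of (1)–(4) is $P^{nq}$.

## 2. The Intersection Graph

### 2.1. PACKINGS AND ORDER

Let $G$ be the graph whose node set $V$ is the set of variables, two nodes being adjacent if they occur together in one of (1)–(4). The nodes $x_{ijkm}$ with given $i,j$ form a *box*. A *packing* is a set $T$ of pairwise nonadjacent nodes, and $\chi(T)$ is its incidence vector. Packings are identified with these vectors when speaking of linear spans or orthogonality.

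Write $t=(x,y')$. The polytope $P^{nq}$ is full-dimensional, and each facet other than $t_v\geqslant0$ has a unique expression $\pi t\leqslant1$, in which $\pi\geqslant0$ (see Padberg, 1973). From now on, "facet" and "inequality" refer to inequalities of this form, up to scaling.

A node $v$ is *positive* if $\pi_v>0$. The *weight* of a set $T$ is $\pi(T)=\sum_{v\in T}\pi_v$. A packing of $G$ of weight one is *tight*. A set $U\subseteq V$ is *spanned* if the tight packings contained in $U$ span $\mathbb R^U$. Thus a valid inequality is a facet if and only if $V$ is spanned.

The *order* of an inequality is the largest number of positive nodes in a packing of $G$. The facets of order one are the clique facets. A valid inequality with integer coefficients and right-hand side $r$ has order at most $r$.

### 2.2. CORES AND CELLS

A *core* is a pair $C=(I,A)$ with $I\subseteq N$ and $A\subseteq M$. Its *size* is $|I|+|A|$. The points and hubs of the core are *inner*, and the others are *outer*. Let $V_C$ be the set of nodes all of whose indices are inner.

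An edge is *visible* if it arises from

- (1) with $i,j\in I$;
- (2) with $a\in A$;
- (3) with $i\in I$ and a common hub in $A$; or
- (4) with $j\in I$ and a common hub in $A$.

The visible edges form a graph $G_C$ on $V$. Every edge with an endnode in $V_C$ is visible, and enlarging the core only adds visible edges.

The set $V\setminus V_C$ is partitioned into *cells*. These are the nonempty sets

$$\{x_{ijka}:j\in N\}\setminus V_C\qquad(i\in I,\ a\in A,\ k\in M),$$

$$\{x_{ijam}:i\in N\}\setminus V_C\qquad(j\in I,\ a\in A,\ m\in M),$$

together with a singleton for each remaining node. Each cell is a packing of $G$. A cell of the first form with $k\notin A$ is an *in-fan at* $(i,a)$. A cell of the second form with $m\notin A$ is an *out-fan at* $(j,a)$. A fan has exactly one outer hub.

A *block node* is a node $x_{ijkm}$ with $i,j\in I$ and $k,m\notin A$. A node outside $V_C$ is *stray* if it is not a block node and lies in no fan. Note that a box with $i,j\in I$ has no stray nodes.

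The *shadow* of a node is obtained by replacing each outer index by the symbol $*$.

## 3. Facets of Bounded Order

### 3.1. THE CLASSIFICATION

A *scheme* consists of the following data:

- finite sets $I$ and $A$, forming a core $C$, and nonempty sets $I^*\in\{I,I\cup\{*\}\}$ and $A^*\in\{A,A\cup\{*\}\}$;
- a number $\rho_v\geqslant0$ for each $v\in V_C$;
- if $*\in A^*$, numbers $\gamma_{ij}\geqslant0$ and nonempty finite sets $L_{ia},L'_{ja}\subseteq\mathbb R_+^{I^*}$, called *lists*, for $i,j\in I$ and $a\in A$.

The scheme is *placed* in an instance by identifying $I$ and $A$ with subsets of $N$ and $M$. It is required that $N\neq I$ exactly when $*\in I^*$, and that $M\neq A$ exactly when $*\in A^*$. The *members* of the scheme are the inequalities

$$\sum_{v\in V_C}\rho_vt_v+\sum_{i,j\in I}\gamma_{ij}\sum_{k,m\notin A}x_{ijkm}+\sum_{i\in I}\sum_{a\in A}\sum_{k\notin A}\Phi_{ika}+\sum_{j\in I}\sum_{a\in A}\sum_{m\notin A}\Phi'_{jam}\leqslant1, \tag{5}$$

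where

$$\Phi_{ika}=\sum_{j\in I}\tau_jx_{ijka}+\tau_*x_{ipka},\qquad \Phi'_{jam}=\sum_{i\in I}\tau'_ix_{ijam}+\tau'_*x_{p'jam}.$$

The vectors $\tau\in L_{ia}$, $\tau'\in L'_{ja}$ and the points $p,p'\in N\setminus I$ are chosen freely and independently for each fan. The terms with $\tau_*$ and $\tau'_*$ are omitted if $N=I$.

For example, family (19) of Marín (2005) is

$$y'_a+\sum_m x_{ij(a)am}+\sum_{k\neq a}x_{ij(k)ka}\leqslant1,$$

with an arbitrary destination $j(k)$ for each hub $k$. It has the form (5) with $I=\{i,j(a)\}$ and $A=\{a\}$. The list $L_{ia}$ consists of all unit vectors, $L'_{j(a)a}$ consists of the unit vector at $i$, and the other lists are $\{0\}$.

A member is *small* if $N=I^*$ and $M=A^*$; here fewer than three points or hubs are allowed. A scheme has finitely many small members. It is *$s$-admissible* if each of them has the following two properties.

**(A1)** Every packing of $G_C$ has weight at most one and has at most $s$ positive nodes.

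**(A2)** The set $V_C$ is spanned, and so is $V_C\cup\Gamma$ for every cell $\Gamma$.

Admissibility is therefore a finite test, which involves neither $n$ nor $q$.

THEOREM 1. *For each $s\geqslant1$ there is a computable number $\kappa(s)=(2s)^{O(s)}$ with the following properties.*

*(i) Up to relabeling, there are finitely many $s$-admissible schemes with a core of size at most $\kappa(s)$, and they can be listed by an algorithm.*

*(ii) For all $n$ and $q$, the facets of $P^{nq}$ of order at most $s$ are exactly the members of these schemes.*

The proof takes the next three subsections.

### 3.2. PASSING BETWEEN SMALL AND LARGE MEMBERS

LEMMA 1. *Let $\pi t\leqslant1$ be a member of a scheme.*

*(a) If the scheme is $s$-admissible, then $\pi$ satisfies (A1) and (A2).*

*(b) If $\pi$ satisfies (A1) and (A2) and uses every vector of every list, then the scheme is $s$-admissible.*

*Proof.* Consider (A1) first. A *selection* consists of one in-fan at each $(i,a)$, one out-fan at each $(j,a)$, and one block node in each box with $i,j\in I$. It is empty if $M=A$. Let $Z$ be the set of positive nodes that lie in $V_C$ or in the selection.

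Two in-fans at the same pair are completely joined in $G_C$. So are two out-fans at the same pair, and two block nodes of the same box. Since no stray node is positive, every packing of $G_C$ consisting of positive nodes lies in $Z$ for some selection.

The vectors used on the selected fans define a small member. Taking shadows is a weight-preserving bijection from $Z$ to the positive nodes of that member. It also preserves adjacency and nonadjacency in $G_C$. This is immediate for (1) and (2). For (3), take two nodes of $Z$ with a common inner origin $i$ and a common inner hub $a$. If both first hubs are outer, both nodes lie in the selected in-fan at $(i,a)$, so their first hubs agree. Hence the first hubs of the nodes agree exactly when those of their shadows do. The argument for (4) is symmetric.

This proves (a) for (A1). Under the hypothesis of (b), every small member arises from a selection, which proves (b) for (A1).

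For (A2), the weighted graph on $V_C$ is the same in all members. The shadows of the nodes of a cell $\Gamma$ form a cell $\Gamma^*$ of the small instance, and every cell of that instance arises in this way. Nodes of $\Gamma$ with the same shadow have the same neighbors in $V_C\cup\Gamma$, and at most one of them is positive. Keep one node for each shadow, choosing the positive one if it exists. The weighted graph that remains is isomorphic to the one on $V_C\cup\Gamma^*$ in a small member. If $\Gamma$ is a fan, that member is taken to use the same vector on $\Gamma^*$.

Deleting a node $v$ of coefficient zero from a spanned set leaves a spanned set, by projection. Conversely, suppose that such a node $v$ is restored to a spanned set containing a node $u$ with the same neighbors. Some tight packing $T$ of that set contains $u$. Then $T\cup\{v\}$ is tight as well, so the enlarged set is spanned. Therefore $V_C\cup\Gamma$ is spanned exactly when $V_C\cup\Gamma^*$ is, and both assertions follow. □

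### 3.3. FINDING A CORE

Call a packing of $G$ *simple* for a core $C$ if it meets at most one cell.

LEMMA 2. *For every facet of order at most $s$ there is a core of size $(2s)^{O(s)}$ for which (A1) holds and the simple tight packings span $\mathbb R^V$.*

*Proof.* Put $h=s+1$. Call a packing $T$ of $G_C$ with $|T|\leqslant h$ *bad* for $C$ if it is of one of the following kinds:

1. $T$ has $h$ positive nodes;
2. $\pi(T)>1$;
3. $\pi(T)=1$, and $\chi(T)$ is not in the span of the simple tight packings.

If there is no bad set, then (A1) holds. Moreover, let $T$ be any tight packing and let $T^+$ be its set of positive nodes. The sets $T^+$ and $T^+\cup\{v\}$, $v\in T\setminus T^+$, are tight and have at most $h$ nodes, and $\chi(T)$ lies in their span. Hence the simple tight packings span the same space as all tight packings, namely $\mathbb R^V$.

Start with the empty core. While there is a bad set, choose one and add all its indices to the core. No bad set lies in $V_C$, because it would be a simple packing of $G$. Hence the chosen sets are distinct. Each step adds at most $4h$ indices, so it suffices to bound the number of steps by $(2h)^{O(h)}$.

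*A sunflower.* List the nodes of each chosen set in some order and write their indices consecutively. The *pattern* of the set records one kind to which it belongs, which of its nodes are $x$-nodes and which are $y'$-nodes, and which positions carry equal indices. There are $(2h)^{O(h)}$ patterns. A set with a given pattern is determined by the sequence $(e_1,\dots,e_p)$ of its distinct indices in order of first appearance, where $p\leqslant4h$.

Color $N\cup M$ at random with the colors $1,\dots,p$. For some coloring, at least a fraction $p^{-p}$ of the sets with the given pattern have $e_l$ colored $l$ for every $l$. These sets have distinct index sets. By the lemma of Erdős and Rado (1960), any family of more than $p!\,h^p$ distinct $p$-element sets contains $h+1$ sets whose pairwise intersections all equal one set $K$.

Suppose, then, that some pattern occurs more than $p^p\,p!\,h^p$ times. There are chosen sets $T^{(0)},\dots,T^{(h)}$ with this pattern, numbered in the order in which they were chosen, whose index sets meet pairwise in $K$. Because of the coloring, each element of $K$ occupies the same positions in all of them.

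Let $T=T^{(h)}$, and let $C$ be the core for which $T$ was chosen. This core contains all indices of $T^{(0)},\dots,T^{(h-1)}$, and in particular it contains $K$. It will be shown that $T$ was not bad, a contradiction that gives the required bound.

*Mixing the sets.* Partition $T$ into groups as follows.

- For $i,a\in K$ and $k\notin K$, the nodes of $T$ of the form $x_{ijka}$ constitute one group.
- For $j,a\in K$ and $m\notin K$, the nodes of $T$ of the form $x_{ijam}$ constitute one group.
- Every other node is a group by itself.

Let $S_1,\dots,S_g$, with $g\leqslant h$, be the nonempty groups. Each of them meets at most one cell of $C$. Let $S_l^{(r)}$ consist of the nodes of $T^{(r)}$ in the positions of $S_l$. It is a packing of $G$, since its nodes, if there are several, have the same pair of hubs and lie in different boxes.

For an injection $\sigma:\{1,\dots,g\}\to\{0,\dots,h\}$, put

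$$T_\sigma=S_1^{(\sigma(1))}\cup\dots\cup S_g^{(\sigma(g))}.$$

The claim is that this union is disjoint and is a packing of $G$. Take $u'$ and $v'$ from two different parts, and let $u,v\in T$ be the nodes in the same positions. Every index common to $u'$ and $v'$ belongs to $K$, so it appears in the same places in $u$ and $v$. In particular, $u'=v'$ would give $u=v$. An edge $u'v'$ arising from (1) or (2) would give a visible edge $uv$, which is impossible.

Suppose that $u'v'$ arises from (3). Then $u$ and $v$ have a common origin $i\in K$ and a common hub $a\in K$. As there is no visible edge $uv$, they have the same first hub $k$. If $k\in K$, then $k$ is also the first hub of both $u'$ and $v'$, contrary to (3). If $k\notin K$, then $a$ is the second hub of both $u$ and $v$, so they belong to the same group, contrary to their choice. The case of (4) is symmetric, and the claim follows.

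*The contradiction.* If the sets are of kind 1, then $T_\sigma$ has $s+1$ positive nodes, contrary to the assumption on the order.

For the other kinds, note that the average of $\pi(T_\sigma)$ over all injections equals the average of $\pi(T^{(0)}),\dots,\pi(T^{(h)})$. For kind 2 this contradicts validity. For kind 3 it shows, by validity, that every $T_\sigma$ is tight. Let $\sigma_0(l)=l-1$, and obtain $\sigma_l$ from $\sigma_0$ by sending $l$ to $h$ instead. Then

$$\chi(T)=\sum_{l=1}^g\chi(T_{\sigma_l})-(g-1)\chi(T_{\sigma_0}).$$

Here $T_{\sigma_0}\subseteq V_C$ and $T_{\sigma_l}\subseteq V_C\cup S_l$. All the packings on the right are thus simple and tight, so $T$ is not of kind 3. □

LEMMA 3. *Suppose that a facet satisfies (A1) for a core $C$. Then*

*(a) block nodes of the same box have equal coefficients;*

*(b) each fan has at most one positive node with an outer point;*

*(c) no two positive stray nodes have the same shadow.*

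*Proof.* Let $u$ and $v$ be block nodes of one box. Their only neighbors in $G_C$ are the other nodes of that box. Replacing $u$ by $v$ in a tight packing containing $u$ gives a packing of $G_C$, so $\pi_v\leqslant\pi_u$. Symmetry gives (a).

Next, two positive nodes $u,v$ cannot have the same neighborhood in $G_C$. Otherwise (A1) would force every tight packing to contain both or neither, and the tight packings would not span $\mathbb R^V$.

Consider the in-fan at $(i,a)$ with outer hub $k$. A node of this fan with an outer destination is adjacent in $G_C$ exactly to $y'_a$ and to the nodes with origin $i$ that use $a$ and whose first hub is not $k$. This neighborhood does not depend on the destination. Out-fans are symmetric, and (b) follows.

Stray $y'$-nodes are isolated in $G_C$. A stray $x$-node has no visible edge from (1), and its visible edges from (2) depend only on its shadow. It can have a visible edge from (3) only if its origin and one of its hubs are inner. In that case its first hub is inner, because it lies in no in-fan. Hence these edges also depend only on its shadow. The same holds for (4), which gives (c). □

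### 3.4. COMPLETING THE CORE

LEMMA 4. *For every facet of order at most $s$ there is a core of size $(2s)^{O(s)}$ for which (A1) and (A2) hold and no stray node is positive.*

*Proof.* Let $C=(I,A)$ be given by Lemma 2. Cells, fans and stray nodes refer to $C$ unless another core is named. If there are no cells, then $V_C=V$ and there is nothing to prove.

For a cell $\Gamma$, let $\Lambda_\Gamma\subseteq\mathbb R^{V_C}$ be the subspace of vectors that have an extension to $V_C\cup\Gamma$ orthogonal to all tight packings in $V_C\cup\Gamma$. The cells are disjoint. A vector in all these subspaces therefore extends to a vector on $V$ orthogonal to all simple tight packings, and it is zero by Lemma 2. By dimension, there are cells $\Gamma_1,\dots,\Gamma_d$, with $d\leqslant|V_C|$, such that

$$\Lambda_{\Gamma_1}\cap\dots\cap\Lambda_{\Gamma_d}=\{0\}. \tag{6}$$

Call a set $U\supseteq V_C$ *full* if it contains the positive nodes of $\Gamma_1,\dots,\Gamma_d$ and the positive nodes of every cell that it meets.

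Every full set $U$ is spanned. To see this, let $\lambda\in\mathbb R^V$ vanish outside $U$ and be orthogonal to the tight packings in $U$. Suppose that $U$ contains the positive nodes of a cell $\Gamma$. For each tight packing $T\subseteq V_C\cup\Gamma$, the set $T\cap U$ is tight, so $\lambda(T)=\lambda(T\cap U)=0$. Applying this to $\Gamma_1,\dots,\Gamma_d$ and using (6) shows that $\lambda$ vanishes on $V_C$. If a cell $\Gamma$ misses $U$, then $\lambda$ now vanishes on all of $V_C\cup\Gamma$. Thus $\lambda$ is orthogonal to every simple tight packing, and $\lambda=0$.

Enlarge $C$ to a core $C'$ in two steps.

1. Add the indices of all positive stray nodes and of all positive nodes of $\Gamma_1,\dots,\Gamma_d$.
2. For every fan whose outer hub was added in step 1, add the points of its positive nodes.

By Lemma 3, there are at most $(|I|+1)^2(|A|+1)^2+1$ positive stray nodes. Each cell is a packing, so it has at most $s$ positive nodes. Step 2 adds no hubs, and it adds at most $2|I||A|$ points for each new hub. Hence $C'$ has size $(2s)^{O(s)}$. Property (A1) is inherited from $C$.

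Each fan of $C$ now either has all its positive nodes in $V_{C'}$ or is itself a fan of $C'$. The positive stray nodes of $C$ lie in $V_{C'}$. The block nodes of $C$ lie in boxes whose two points are inner for $C'$. Consequently no stray node of $C'$ is positive.

Finally, let $U=V_{C'}$, or $U=V_{C'}\cup\Gamma'$ for a cell $\Gamma'$ of $C'$. A cell of $C$ is a fan, a singleton, or a set of stray nodes. In each case, if it meets $U$, the previous paragraph shows that all its positive nodes lie in $U$. Together with step 1, this makes $U$ full, and (A2) follows. □

*Proof of Theorem 1.* Let $\kappa(s)$ be the bound obtained in Lemma 4. All the estimates leading to it are effective.

By (A2), the coefficients of a small member of an admissible scheme on $V_C$, or on $V_C\cup\Gamma$, solve a system $B\pi=\mathbf 1$. Here $B$ is a nonsingular 0–1 matrix whose size is bounded in terms of $s$. Every number in the scheme occurs as such a coefficient, so it belongs to a finite, computable set of rationals that depends only on $s$. There are thus finitely many candidate schemes, and each can be tested. This proves (i).

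A member of an $s$-admissible scheme satisfies (A1) and (A2), by Lemma 1(a). Every packing of $G$ is a packing of $G_C$, so the member is valid and has order at most $s$. By (A2), every unit vector lies in the span of its tight packings. Hence it is a facet.

Conversely, take a facet of order at most $s$ and the core given by Lemma 4. No stray node is positive, so Lemma 3(a) and (b) put the facet in the form (5). Let each list consist of the vectors that actually occur on the corresponding fans. By Lemma 1(b), the resulting scheme is $s$-admissible. This proves (ii). □

COROLLARY 1. *When a facet of $P^{nq}$ of order at most $s$ is written with coprime integers, its coefficients and right-hand side are bounded by a function of $s$ alone.*

*Proof.* The finitely many numbers in the schemes of Theorem 1 have a common denominator, and none of them exceeds one. □

## 4. Explicit Facets of Higher Order

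The $x$-nodes of a clique all have the same origin or all have the same destination. The following facets link $s$ origins and $s$ destinations through a single hub. They show that each increase of $s$ in Theorem 1 adds new facets, provided that $s\leqslant n$. They are lifted odd holes in the sense of Padberg (1973). The cycle was suggested by the pentagonal Bell inequalities of Sadiq et al. (2013).

Fix $a\in M$ and put

$$X^-_{ij}=\sum_{k\neq a}x_{ijka},\qquad X^+_{ij}=\sum_{m\neq a}x_{ijam}.$$

THEOREM 2. *Let $2\leqslant s\leqslant n$, let $i_1,\dots,i_s$ be distinct origins and let $j_1,\dots,j_s$ be distinct destinations. Then*

$$x_{i_1j_1aa}+\sum_{p=2}^s\left(X^+_{i_pj_{p-1}}+X^-_{i_pj_p}\right)+X^+_{i_1j_s}+X^-_{i_1j_s}+s\,y'_a\leqslant s \tag{7}$$

*is a facet of $P^{nq}$ of order exactly $s$.*

*Proof.* Two $x$-nodes that use $a$ are adjacent exactly when they have the same origin and different first hubs, or the same destination and different second hubs.

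Let $K_0,\dots,K_{2s}$ be the node sets of the first $2s+1$ terms of (7), in the order written. Each induces a complete graph. Cyclically consecutive sets are completely joined, and there are no other edges between the sets. All their nodes are adjacent to $y'_a$. Hence (7) is valid and has order $s$.

Any choice of one node from each $K_l$ induces an odd cycle, whose $2s+1$ maximum packings are tight and linearly independent. The packing $\{y'_a\}$ is also tight. Thus the unit vectors of all positive nodes lie in the span of the tight packings. It remains to find, for each other node $v$, a tight packing of positive nodes to which $v$ can be added. If $v$ is not adjacent to $y'_a$, take $\{y'_a\}$.

Otherwise $v=x_{ijkm}$ with $k=a$ or $m=a$. Say that $v$ *blocks* $K_l$ at its origin if $K_l$ has origin $i$ and no node with first hub $k$. Define blocking at the destination in the same way, with second hubs. The hub pairs in $K_l$ form a Cartesian product, so an unblocked $K_l$ has a node that is not adjacent to $v$. The possibilities are as follows.

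- At its origin, $v$ blocks at most one set, and that set has an even index if $k=a$. The only exception is $i=i_1$, $k\neq a$, when it blocks $K_{2s-1}$ and $K_0$.
- At its destination, $v$ blocks at most one set, and that set has an odd index if $m=a$. The only exception is $j=j_s$, $m\neq a$, when it blocks $K_{2s-2}$ and $K_{2s}$.

The two exceptions cannot occur together. In the first, $m=a$ and $K_{2s}$ is unblocked. In the second, $k=a$ and $K_{2s-1}$ is unblocked.

Delete the blocked positions from the cycle on $0,\dots,2s$. If at most two are deleted, the remainder contains an induced bipartite graph on $2s-1$ positions. If three are deleted, it consists of an isolated position and a bipartite graph on $2s-3$ positions. In both cases there are $s$ pairwise nonadjacent unblocked positions. Choosing in each of them a node not adjacent to $v$ gives the required packing. □

## 5. Separation and Compact Relaxations

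### 5.1. EXACT SEPARATION

THEOREM 3. *Fix $s$. Given a rational vector $t$, a facet $\pi t\leqslant1$ of $P^{nq}$ that maximizes $\pi t$ among those of order at most $s$ can be found in polynomial time. Moreover, the polytope defined by these facets and $t\geqslant0$ has a linear extended formulation of size polynomial in $n$ and $q$.*

*Proof.* By Theorem 1 there is a constant number of schemes, and each has at most $(n+q)^{\kappa(s)}$ placements. For a given placement, the left-hand side of (5) is maximized by choosing the best vector and outer point for each fan separately. There are $O(q)$ fans, with $O(n)$ choices for each. Every combination of choices gives a facet of order at most $s$, and every such facet is considered.

For the formulation, introduce a variable for each scheme, placement and fan. Require it to be at least each possible expression $\Phi$ or $\Phi'$ for that fan. Then impose (5) with these variables in place of the expressions. □

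### 5.2. A RELAXATION WITH A LINEAR EXPONENT

The degree of the polynomials in Theorem 3 grows with $\kappa(s)$. A much smaller degree suffices if the inequalities only have to be implied. The construction below is of the type of Sherali and Adams (1990). Its analysis adapts the decision tree argument of Blum and Impagliazzo (1987).

THEOREM 4. *For all $n$, $q$ and $s$, there is an explicit linear system of size $(nq)^{O(s)}$ whose projection contains $P^{nq}$ and satisfies every valid inequality of order at most $s$.*

*Proof.* Introduce *attributes* $R_{ij}\in M^2$, $O_{ia}\in M$, $D_{ja}\in M$ and $Y_a\in\{0,1\}$, for $i,j\in N$ and $a\in M$. Associate with each node $v$ a partial assignment $\beta(v)$. For $y'_a$ it is $Y_a=0$, and for $x_{ijkm}$ it is

$$R_{ij}=(k,m),\qquad O_{ik}=O_{im}=k,\qquad D_{jk}=D_{jm}=m,\qquad Y_k=Y_m=1.$$

Each $\beta(v)$ involves at most seven attributes. By (1)–(4), two nodes are adjacent exactly when their assignments contradict each other.

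Put $d=28s+7$. Take a variable $z_\alpha\geqslant0$ for each assignment $\alpha$ of at most $d$ attributes, and impose

$$z_\emptyset=1,\qquad \sum_w z_{\alpha\cup\{\xi=w\}}=z_\alpha,\qquad 0\leqslant t_v\leqslant z_{\beta(v)}. \tag{8}$$

The middle equation is imposed whenever $|\alpha|<d$ and the attribute $\xi$ is not assigned by $\alpha$, with $w$ running over the values of $\xi$. The system has size $(nq)^{O(s)}$. For a packing $T$, extend $\bigcup_{v\in T}\beta(v)$ to a complete assignment and let $z_\alpha$ indicate agreement with it. This shows that the projection contains $P^{nq}$.

Now let $\pi t\leqslant1$ be valid and of order at most $s$. Build a decision tree in rounds. At a partial assignment $\alpha$, call a positive node $v$ *live* if $\beta(v)$ is consistent with $\alpha$ but not contained in it. If no node is live, stop. Otherwise choose a maximal packing of live nodes, which has at most $s$ elements, and query all their unassigned attributes.

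Every other live node contradicts a chosen node on some attribute. That attribute was unassigned, since both nodes are consistent with $\alpha$. Hence each round assigns a new attribute of every live node, and the depth of the tree is at most $s(7+6+\dots+1)=28s$.

Let $\beta$ assign at most seven attributes. Applying (8) down the tree gives $z_\beta=\sum z_{\alpha\cup\beta}$, where the sum is over the leaves $\alpha$ consistent with $\beta$. Taking $\beta=\emptyset$ shows that the values $z_\alpha$ at the leaves add up to one. For a positive node $v$, every leaf consistent with $\beta(v)$ contains $\beta(v)$. Therefore

$$\pi t\leqslant\sum_{\alpha\text{ leaf}}z_\alpha\,\pi\big(\{v:\beta(v)\subseteq\alpha\}\big)\leqslant1,$$

because each set $\{v:\beta(v)\subseteq\alpha\}$ is a packing. □

### 5.3. OPTIMALITY OF THE EXPONENT

Three known results are needed.

**(R1)** (Grigoriev, 2001; Schoenebeck, 2008.) There are constants $c_1,c_2>0$ such that, for every large $\ell$, some unsatisfiable set $\Psi$ of at most $c_1\ell$ clauses, each on three out of $\ell$ Boolean variables, has the following property. The function $f\geqslant0$, equal to the number of violated clauses minus one, is not a sum of squares of polynomials of degree at most $c_2\ell$ on $\{0,1\}^\ell$.

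**(R2)** (Lee et al., 2015, Theorem 1.8 of the arXiv version.) Let $f:\{0,1\}^\ell\to\mathbb R_+$ have sum-of-squares degree $d+2$, and let $u\geqslant2\ell$. Consider the matrix with entries $f(z_S)$, indexed by the $\ell$-subsets $S$ of $\{1,\dots,u\}$ and by $z\in\{0,1\}^u$. Its positive semidefinite rank, and hence its nonnegative rank, is at least $C_f(u/\log u)^{d/4}$, where $C_f>0$ depends only on $f$.

**(R3)** (The factorization argument of Yannakakis, 1991.) Suppose that a polyhedron has an extended formulation with $r$ inequalities. Then every matrix of slacks of its points in its valid inequalities has nonnegative rank at most $r+1$.

THEOREM 5. *There are constants $c>0$ and $s_0$ with the following property. Fix $s\geqslant s_0$, let $q$ be sufficiently large, and let $n=8\binom{q-2}{3}$. Every linear system whose projection contains $P^{nq}$ and satisfies all valid inequalities of order at most $s$ has at least $(nq)^{cs}$ inequalities.*

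*Proof.* Fix an origin $i$ and two hubs $a,b$. Regard the other $u=q-2$ hubs as Boolean variables, and identify the destinations with the $8\binom u3$ clauses on three of them. Represent a literal on variable $m$ in clause $j$ by $x_{ijam}$ if it is unnegated, and by $x_{ijbm}$ if it is negated. Two such nodes are adjacent exactly when they belong to the same clause or represent opposite literals. For $z\in\{0,1\}^u$, choosing one true literal in every satisfied clause thus gives a packing $T_z$.

Take $\Psi$ and $f$ from (R1), with $\ell=\lfloor s/c_1\rfloor$. For each $\ell$-subset $S$ of the variables, let $U_S$ be the set of nodes representing the literals of the copy of $\Psi$ on $S$. Since $\Psi$ is unsatisfiable, the inequality

$$\sum_{v\in U_S}t_v\leqslant|\Psi|-1$$

is valid, and its order is at most $s$. Its slack at $\chi(T_z)$ is $f(z_S)$. By (R1)–(R3), the system has at least $C_f(u/\log u)^{c_3s}-1$ inequalities, for an absolute constant $c_3>0$. The result follows from $nq=O(q^4)$. □

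## 6. Conclusions

The classification of the clique facets of $P^{nq}$ is the first case of a classification that holds for every order. Outside a bounded set of points and hubs, a facet of bounded order is determined by independent choices from finite lists, and every combination of these choices gives a facet. This yields bounded coefficients and, for each fixed order, exact polynomial separation.

The results are structural, and no computational claim is made. The bound $\kappa(s)$ is large, and Theorem 1 restricts the form of a facet only when $n+q$ exceeds it. The best possible core size remains to be determined. Writing out the schemes of order two, and testing them and inequalities (7) in a relax-and-cut algorithm, are natural next steps.
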